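# Sparse Recovery with Oracle Property via a Single Convex Program under Restricted Isometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex regularizers remove the bias of the LASSO, but with fewer measurements than unknowns they lead to non-convex optimization problems. We show that the restricted isometry property (R.I.P.) makes this avoidable. Take a folded concave regularizer, such as MCP or SCAD, whose concavity is below the smallest restricted eigenvalue of the design at a sufficiently large constant multiple of the sparsity $s$. We construct a design-dependent regularizer that equals the given one on every $s$-sparse vector and makes the regularized least squares objective convex on the whole space. For MCP and SCAD, this objective can be minimized in polynomial time. Under subgaussian noise its minimizer is, with high probability, exactly the oracle least squares estimator once the non-zero entries exceed a constant multiple of $\sigma\sqrt{\log d/n}$. No incoherence condition is needed, and $O(s\log(ed/s))$ Gaussian measurements suffice. For MCP, the bound on the concavity is sharp. The convex extension also applies to group sparsity and low rank matrices.

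## 1 INTRODUCTION

Optimization-based methods recover a sparse vector in $\mathbb R^d$ from $n$ linear measurements by minimizing a regularized squared loss. A convex regularizer gives a tractable problem but a biased estimator (Fan and Li, 2001; Bellec, 2018). Folded concave regularizers such as SCAD and MCP (Zhang, 2010) can have the *oracle property*: the estimator coincides with least squares on the unknown true support.

When $d>n$, these regularizers destroy convexity. The loss is constant along the null space of the design, so it cannot offset their negative curvature there. Much work has therefore gone into reaching a good local solution. For example, Lin, Jin and Zhang (2014) run proximal gradient descent with a regularizer that changes over the iterations. Their starting point is the view that methods based on convex optimization lack the oracle property. They also argue that a non-convex regularizer matters only through its *proximal projection gap*, the width of the interval on which its proximal map neither deletes nor keeps an entry.

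In this work we show that, under R.I.P., the oracle property does not require non-convex optimization. We adapt the regularizer to the design, once, before any measurement is seen. If the concavity is below the smallest restricted eigenvalue, the regularizer can be left unchanged on all $s$-sparse vectors and modified elsewhere so that the objective is convex for every response. The required order of the R.I.P. is a constant multiple of $s$.

The difficulty is tractability. The obvious convex extension is the convex envelope of the objective restricted to sparse vectors, but minimizing it is the cardinality-constrained problem itself. Our extension is given by a function of the signal and a vector of weights. The resulting objective is jointly convex, and it is evaluated by solving two ordinary convex problems.

The result also identifies the gap as the price of convexity. For MCP with threshold $\tau$ and isometry constant $\delta$, a gap above $\tau\delta/(1-\delta)$ admits a convex extension when the R.I.P. has high enough order. A smaller gap need not admit one.

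Section 2 discusses earlier work. Section 3 gives the construction, the theorems and their proofs. Section 4 compares the construction with convex baselines, and Section 5 lists open questions.

## 2 RELATED WORK

**Local solutions.** Under R.I.P. or sparse eigenvalue conditions, oracle guarantees at the signal level $\sigma\sqrt{\log d/n}$ are known for multi-stage relaxation (Zhang, 2013) and path following (Wang et al., 2014). Ndaoud (2020) proves sharp estimation and selection results for hard thresholding with a decreasing threshold. Loh and Wainwright (2017) prove uniqueness of the stationary point in an $\ell_1$ ball matched to the signal. Carlsson et al. (2020) give conditions under which a sparse stationary point of a non-convex objective is a global minimizer. Our condition on the concavity is the *sparse convexity* condition of Zhang (2010), with a margin. The statistical rates below are thus known for other methods. What is new is that one tractable convex program attains them.

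**Convex objectives.** Perspective relaxations (Pilanci et al., 2015; Dong et al., 2015) take their curvature from a ridge term or from a diagonal part of the Gram matrix. The first introduces bias, and the second is generically absent when $d>n$. The closest work to ours is the generalized minimax concave (GMC) penalty of Selesnick (2017), extended by Abe et al. (2020). It is non-convex, depends on the design, and keeps the objective convex. Liu et al. (2023) give error bounds for it. Section 4 shows that, with its standard tuning, it does not have the oracle property under R.I.P. We know of no earlier tractable convex regularized least squares objective that does when $d>n$.

**Techniques.** Several ingredients are borrowed. The majorant (4) comes from difference-of-convex programming (Gasso et al., 2009), and the function (6) is a variant of GMC. Lemma 1 is the block argument of Candès et al. (2006). Bounding a support size through optimality conditions, as in Lemma 2, follows Zhang and Huang (2008). Gluing convex functions by a maximum is classical.

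## 3 SPARSE RECOVERY BY A DESIGN-ADAPTIVE REGULARIZER

We first fix the notation and assumptions. We then define the regularizer, state its properties and prove them.

### 3.1 BACKGROUNDS AND NOTATIONS

We observe $y=Ax_*+z\in\mathbb R^n$ with a fixed design $A$. Write

$$L(x)=\frac1{2n}\|y-Ax\|_2^2,\qquad G=\frac1nA^\top A,\qquad \|u\|_A=\frac{\|Au\|_2}{\sqrt n}.$$

Three structures are treated together. The *magnitudes* $m_1(x)\ge m_2(x)\ge\cdots$ are the absolute entries of a vector, the Euclidean norms of its disjoint groups, or the singular values of a matrix. For $q\in\{0,1,2,\infty\}$, $\|x\|_q$ is computed from the magnitudes, and $x$ is *$s$-sparse* if $\|x\|_0\le s$.

In each case $x=\sum_jm_j(x)e_j$ for an orthonormal *frame* $(e_j)$, and $\sum_jc_je_j$ has magnitudes $|c_j|$. For ordinary vectors, the frame consists of signed coordinate vectors. Two elements are *disjoint* if they have disjoint supports, disjoint active groups, or orthogonal row and column spaces, respectively.

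We use the subadditivity of $\|\cdot\|_0$ and the inequalities

$$\langle x,u\rangle\le\sum_jm_j(x)m_j(u),\qquad \|x-u\|_1\ge\sum_j|m_j(x)-m_j(u)|.\tag{1}$$

For matrices these are the inequalities of von Neumann and Mirsky (Horn and Johnson, 2013). We also use that $\sum_jf(m_j(x))$ is convex when $f$ is even and convex, with subgradients computed magnitude by magnitude in frames of $x$ (Lewis, 1995).

**Definition 1 (R.I.P.).** For $0\le\delta<1$, the design is $\delta$-R.I.P. of order $2k$ if $(1-\delta)\|u\|_2^2\le\|u\|_A^2\le(1+\delta)\|u\|_2^2$ for all $2k$-sparse $u$.

The regularizer to be extended is $\Omega(x)=\sum_j\rho(m_j(x))$.

**Assumption 1.** The function $\rho$ is concave and differentiable on $[0,\infty)$, with $\rho(0)=0$ and $\rho'(0)=\tau>0$. Its derivative is $\gamma$-Lipschitz and vanishes on $[b\tau,\infty)$.

It follows that $b\ge1/\gamma$ and $0\le\rho\le b\tau^2$. MCP has $\rho'(r)=(\tau-\gamma r)_+$ and $b=1/\gamma$, while SCAD has $b=1+1/\gamma$. For both, when $\gamma<1$, the proximal projection gap is $\alpha=(b-1)\tau$. The zero-gap regularizer of Lin et al. (2014) is MCP with $\gamma=1$.

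Define

$$\partial\Omega(x)=\Big\{\sum_{j:\,m_j(x)>0}\rho'(m_j(x))e_j+\tau\zeta\ :\ \|\zeta\|_\infty\le1,\ \zeta\text{ disjoint from }x\Big\}.$$

A point $x$ is *stationary* for $L+\Omega$ if $-\nabla L(x)\in\partial\Omega(x)$. Since $\rho(|r|)+\gamma r^2/2$ is convex, every $g\in\partial\Omega(x)$ satisfies

$$\Omega(v)\ge\Omega(x)+\langle g,v-x\rangle-\frac\gamma2\|v-x\|_2^2\quad\text{for all }v.\tag{2}$$

**Assumption 2.** For integers $s,k\ge1$ and some $\varepsilon\in(0,1/4]$, the design is $\delta$-R.I.P. of order $2k$, and

$$\gamma\le(1-2\varepsilon)(1-\delta),\qquad k\ge1000\,bs/\varepsilon^3.\tag{3}$$

Any $\delta<1$ is allowed. We will often use that $b\ge1/(1-\delta)\ge1$. The numerical constants have not been optimized.

**Definition 2 (Oracle property).** For an ordinary vector $x_*$ with support $S_*$, let $x_o$ minimize $L$ over vectors supported on $S_*$. An estimator $\hat x$ has the oracle property if $\hat x=x_o$.

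### 3.2 THE CONVEX PROGRAM

For $|a|\le1$ let

$$\psi(a)=\max_{0\le r\le b\tau}\{\rho(r)-\tau(1-|a|)r\}.$$

This is the convex conjugate of $\tau|r|-\rho(|r|)$, evaluated at $\tau a$. That function is convex with a $\gamma$-Lipschitz derivative. Hence $\psi(a)-\tau^2a^2/(2\gamma)$ is convex, and it is non-negative because it is even and vanishes at zero. For MCP, $\psi(a)=\tau^2a^2/(2\gamma)$. For SCAD one adds $\tau^2|a|$.

For *weights* $p$ with $\|p\|_\infty\le1$, put $\Psi(p)=\sum_j\psi(m_j(p))$ and

$$M(v,p)=\tau\|v\|_1-\tau\langle p,v\rangle+\Psi(p).\tag{4}$$

By (1), $M(v,p)\ge\Omega(v)$. Equality holds at $p(v)=\sum_j(1-\rho'(m_j(v))/\tau)e_j$, written in a frame of $v$. Note that $\|p(v)\|_0\le\|v\|_0$.

Now define

$$K(u)=(1-\varepsilon)\tau\|u\|_1+\tau\sqrt{bs}\,\|u\|_A+\frac1{2\varepsilon}\|u\|_A^2,$$

$$\Phi(x,p)=\min_v\{M(v,p)+K(x-v)\},\tag{5}$$

$$\Gamma(x,p)=2\Psi(p)+5\tau\|x\|_1-\min_v\Big\{3\tau\|v\|_1+2\tau\langle p,v\rangle+\frac14\|x-v\|_A^2\Big\}.\tag{6}$$

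Both minimizations over $v$ are convex problems for every design. With $B=60\,bs\tau^2$, the proposed regularizer is

$$\Omega_A(x)=\min_{\|p\|_\infty\le1}\max\{\Phi(x,p),\ \Gamma(x,p)-B\}.$$

It does not depend on $y$. Minimizing $L+\Omega_A$ is the program

$$\min_{x,\ \|p\|_\infty\le1}\ L(x)+\max\{\Phi(x,p),\ \Gamma(x,p)-B\}.\tag{7}$$

The two pieces have different roles.

- The function $\Phi$ splits $x$ into a part $v$, which receives the weights, and a remainder with a convex cost. The remainder has a slightly lower $\ell_1$ price. When $\Phi$ is small, this makes $v$ exactly sparse even if $x$ is dense, so R.I.P. applies to $v$.
- The function $\Gamma$ is biased but always compatible with convexity. It takes over before $v$ can lose its sparsity.

Comparing with $v=x$ shows that both inner minima are attained in $\{\|v\|_1\le5\|x\|_1\}$. Hence $\Phi$ and $\Gamma$ are Lipschitz on bounded sets. Substituting $v=x-u$ shows that both are $10\tau$-Lipschitz in $x$ with respect to $\|\cdot\|_1$, and therefore so is $\Omega_A$.

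### 3.3 MAIN THEORETICAL RESULTS

The first theorem is deterministic and covers all three structures.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for every $y$.*

1. *The objective of (7) is jointly convex in $(x,p)$. The function $L+\Omega_A$ is convex and has a minimizer.*
2. *$\Omega_A(x)=\Omega(x)$ for every $s$-sparse $x$.*
3. *If $\bar x$ is an $s$-sparse stationary point of $L+\Omega$ and at most $s$ magnitudes of $\nabla L(\bar x)$ exceed $(1-2\varepsilon)\tau$, then $\bar x$ is the unique minimizer of $L+\Omega_A$.*
4. *Minimizers $\hat x,\hat x'$ for any responses $y,y'$ satisfy $\|A\hat x-A\hat x'\|_2\le\|y-y'\|_2/\varepsilon$.*
5. *If the data are rational and $\psi$ can be evaluated in polynomial time, as for MCP and SCAD, then (7) can be solved to objective accuracy $\eta$ in time polynomial in the input size and $\log(1/\eta)$.*

Next we turn to the statistical guarantees for ordinary sparse vectors. Let $s_*=|S_*|\ge1$.

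**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and $\mathbb E\,e^{\langle a,z\rangle}\le e^{\sigma^2\|a\|_2^2/2}$ for all $a\in\mathbb R^n$. For some $t>0$, let*

$$\tau\ge\frac{\sigma}{1-3\varepsilon}\sqrt{\frac{2(1+\delta)(\log d+t)}n},\qquad \beta=b\tau+\sigma\sqrt{\frac{2(\log s_*+t)}{(1-\delta)n}}.$$

*Let $s_w$ be the number of non-zero entries of $x_*$ smaller than $\beta$ in absolute value. With probability at least $1-4e^{-t}$:*

1. *If $s_*\le s$ and $s_w=0$, then $x_o$ is the unique minimizer of $L+\Omega_A$, and its support is $S_*$.*
2. *If $s_*\le\varepsilon^4s/(10b^2)$, then for any value of $s_w$ the minimizer $\hat x$ is unique and $s$-sparse. It globally minimizes $L+\Omega$ over $s$-sparse vectors, and*
$$\|\hat x-x_o\|_2\le(b/\varepsilon)\,\tau\sqrt{s_w}.$$

Fix $b,\delta,\varepsilon$ with $\delta>0$, and take $t=O(\log d)$ and the smallest allowed $\tau$. The oracle property then holds at the signal level $O(\sigma\sqrt{\log d/n})$. In the setting of part 2, the recovery error is $O(\sigma\sqrt{s_*\log d/n})$ with no condition on the signal strength. A Gaussian design has the required R.I.P. with high probability once $n\ge Cs\log(ed/s)$, for a constant $C=C(b,\delta,\varepsilon)$ (Baraniuk et al., 2008).

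The last theorem shows that the dependence on $1-\delta$ cannot be improved.

**Theorem 3.** *Let $0<\delta<1$, and let $G$ be the identity except that $G_{12}=G_{21}=-\delta$. This design is $\delta$-R.I.P. of every order.*

1. *If $\Omega$ is MCP with $\gamma>1-\delta$, no convex function agrees with $L+\Omega$ on all 2-sparse vectors.*
2. *Suppose that, for every $y$ and every $S$ with $|S|\le2$, an estimator returns the least squares fit on $S$ whenever its coefficients on $S$ have absolute value at least $\beta_0>0$ and its gradient satisfies $\|\nabla L\|_\infty\le\tau_0$. Then $\beta_0>\tau_0/(1-\delta)$.*

For MCP with $\gamma=(1-2\varepsilon)(1-\delta)$, Theorem 1 gives the guarantee described in part 2 for all $|S|\le s$, with $\beta_0=\tau_0/[(1-2\varepsilon)^2(1-\delta)]$. This is within a factor $(1-2\varepsilon)^{-2}$ of the best worst-case guarantee of any estimator, convex or not.

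**Remark 1.** For MCP, $\gamma<1-\delta$ is equivalent to $\alpha>\tau\delta/(1-\delta)$. Theorems 1 and 3 thus locate the gap at which convex extension becomes possible. They leave the boundary value undecided.

**Remark 2.** Take this MCP with $\delta=\varepsilon$, the smallest allowed $\tau$, and $1\ll t\ll\log d$. Then

$$\beta=(1+O(\varepsilon)+o(1))\,\sigma\,\frac{\sqrt{2\log d}+\sqrt{2\log s_*}}{\sqrt n}.$$

Up to the first factor, this is the threshold for exact selection with an orthogonal design and Gaussian noise, when $s_*\to\infty$ and $s_*\le d/2$ (Butucea et al., 2018).

**Remark 3.** Theorem 2 does not need the restriction $s_*=O(1/\delta)$ of Lin et al. (2014). Its noise assumption is stronger than their bound on $\|A^\top z\|_\infty$. Some strengthening is unavoidable: if the noise is adversarial subject to such a bound, selection at this signal level needs $\Omega(s_*^2)$ Gaussian measurements (Chen et al., 2026).

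**Remark 4.** Let $\bar x$ be a least squares solution among matrices of rank at most $r\le s$. Its gradient is disjoint from $\bar x$. By Theorem 1, program (7) returns exactly $\bar x$ if its non-zero singular values are at least $b\tau$ and $\nabla L(\bar x)$ has operator norm at most $(1-2\varepsilon)\tau$. The analogous statement holds for least squares on at most $s$ groups.

### 3.4 PROOFS

Write $H(u)=\sum_{j\le s}m_j(u)$ and $T(u)=\|u\|_1-H(u)$. We begin with a standard consequence of R.I.P.

**Lemma 1.** *If $A$ is $\delta$-R.I.P. of order $2k$ and $k\ge72s/(1-\delta)$, then for every $u$,*

$$2H(u)-T(u)\le3\sqrt{s/(1-\delta)}\,\|u\|_A.$$

*If also $T(u)\le2H(u)$, then $\|u\|_\infty\le2\|u\|_A/\sqrt{1-\delta}$.*

*Proof.* Split $u$ in its frame into blocks $u_0,u_1,\dots$ of $k$ consecutive magnitudes. Since $\|u_i\|_2\le\|u_{i-1}\|_1/\sqrt k$ for $i\ge1$,

$$\sqrt{1-\delta}\,\|u_0\|_2\le\|u\|_A+\sqrt{2/k}\,\|u\|_1\le\|u\|_A+\frac{\sqrt{1-\delta}}{6\sqrt s}\|u\|_1.$$

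The first claim follows from $H\le\sqrt s\|u_0\|_2$ and $2H-T=3H-\|u\|_1$. For the second, use $\|u\|_1\le3\sqrt s\|u_0\|_2$ and $\|u\|_\infty\le\|u_0\|_2$. ∎

Assumptions 1 and 2 are in force from here through the proof of Theorem 2. Lemma 1 gives

$$2H(u)-T(u)\le3\sqrt{bs}\,\|u\|_A.\tag{8}$$

For every $2k$-sparse $v$ and every $x$, sparse or not, we also have

$$\gamma\|v\|_2^2\le(1-2\varepsilon)\|v\|_A^2\le(1-\varepsilon)\|x\|_A^2+\frac1\varepsilon\|x-v\|_A^2.\tag{9}$$

The first inequality follows from (3). The second is Cauchy–Schwarz together with $(1-2\varepsilon)\big(\frac1{1-\varepsilon}+\varepsilon\big)\le1$.

The first step toward Theorem 1 is to show that the inner variable is sparse.

**Lemma 2.** *If $\Phi(x,p)<2B$, every minimizer $v$ in (5) has $\|v\|_0<k$.*

*Proof.* The terms $\tau(\|v\|_1-\langle p,v\rangle)$, $\Psi(p)$ and $K(x-v)$ are non-negative, so each is less than $2B$. Since $\Psi(p)\ge\tau^2\|p\|_2^2/2$, we get

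$$\tau\|p\|_2\le2\sqrt B,\qquad\|x-v\|_A\le2\sqrt{\varepsilon B}.$$

Suppose $\|v\|_0\ge k$, and let $e=e_1+\dots+e_k$ in a frame of $v$. Then $\|e\|_1=k$, $\|e\|_2=\sqrt k$ and $\|e\|_A\le\sqrt{2k}$. Moreover $\|v-re\|_1=\|v\|_1-rk$ for small $r>0$. Optimality of $v$ in the direction $-e$ gives

$$0\le-\tau k+\tau\|p\|_2\sqrt k+(1-\varepsilon)\tau k+\Big(\tau\sqrt{bs}+\frac{\|x-v\|_A}\varepsilon\Big)\sqrt{2k}.$$

Using $\varepsilon\le1/4$, we obtain

$$\varepsilon\tau\sqrt k\le2\sqrt B+\sqrt{B/30}+\sqrt{8B/\varepsilon}<4\sqrt{B/\varepsilon}.$$

Thus $k<960\,bs/\varepsilon^3$, contradicting (3). ∎

The second step is convexity.

**Lemma 3.** *The function $Q(x,p)=\frac{1-\varepsilon}2\|x\|_A^2+\max\{\Phi(x,p),\Gamma(x,p)-B\}$ is convex on $\{(x,p):\|p\|_\infty\le1\}$.*

*Proof.* Write $Q=\max\{Q_1,Q_2\}$, where $Q_1$ contains $\Phi$ and $Q_2$ contains $\Gamma-B$.

Expanding the square in (6) shows that $\Gamma+\frac14\|x\|_A^2$ equals $2\Psi(p)+5\tau\|x\|_1$ plus a maximum of affine functions of $(x,p)$. Since $(1-\varepsilon)/2\ge1/4$, the function $Q_2$ is convex everywhere.

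Next, $Q_1(x,p)=\min_vf(x,p,v)$, where

$$f(x,p,v)=\tfrac{1-\varepsilon}2\|x\|_A^2+M(v,p)+K(x-v).$$

This $f$ is a jointly convex function plus $q/2$, where $q$ is the quadratic form

$$q(x,p,v)=(1-\varepsilon)\|x\|_A^2+\frac1\varepsilon\|x-v\|_A^2-2\tau\langle p,v\rangle+\frac{\tau^2}\gamma\|p\|_2^2.$$

The last two terms sum to at least $-\gamma\|v\|_2^2$. By (9), $q(x,p,v)\ge0$ whenever $v$ is $2k$-sparse.

Take two points $(x_i,p_i)$, $i=0,1$, at which $\Phi<2B$, with inner minimizers $v_i$. By Lemma 2, $v_1-v_0$ is $2k$-sparse. Hence $f$ is convex on the segment $(x_r,p_r,v_r)$, $0\le r\le1$, joining the two triples, and

$$Q_1(x_r,p_r)\le f(x_r,p_r,v_r)\le(1-r)Q_1(x_0,p_0)+rQ_1(x_1,p_1).$$

So $Q_1$, and with it $Q$, is convex on every convex subset of $\{\Phi<2B\}$.

Finally, taking $v=x$ in (5) and (6) gives

$$\Gamma(x,p)\ge2M(x,p)\ge2\Phi(x,p).$$

On $\{\Phi>B\}$ we therefore have $\Gamma-B>\Phi$, so $Q=Q_2$ there.

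The relatively open sets $\{\Phi<2B\}$ and $\{\Phi>B\}$ cover the domain. Thus $Q$ is convex near every point of a convex set, and hence convex. ∎

The third step compares $\Omega_A$ with $\Omega$ near a sparse point.

**Lemma 4.** *Let $\bar x$ be $s$-sparse. Then $\Omega_A(\bar x)=\Omega(\bar x)$. Let $g\in\partial\Omega(\bar x)$ have at most $s$ magnitudes above $(1-2\varepsilon)\tau$. For every $x$ with $\|x-\bar x\|_1\le\tau$, there is a $k$-sparse $v$ such that*

$$\Omega_A(x)\ge\Omega(\bar x)+\langle g,x-\bar x\rangle-\frac{1-\varepsilon}2\|x-\bar x\|_A^2+\frac{\varepsilon\tau}3\|x-v\|_1.\tag{10}$$

*Proof.* Let $\bar p=p(\bar x)$. Then $\Phi(\bar x,\bar p)\le M(\bar x,\bar p)=\Omega(\bar x)\le bs\tau^2$. Substituting $v=\bar x-u$ in (6) gives

$$\Gamma(\bar x,\bar p)=2\Omega(\bar x)+\max_u\Big\{3\tau(\|\bar x\|_1-\|\bar x-u\|_1)+2\tau\langle\bar p,u\rangle-\tfrac14\|u\|_A^2\Big\}.$$

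Both $\bar x$ and $\bar p$ are $s$-sparse, so (1) gives $\|\bar x\|_1-\|\bar x-u\|_1\le H(u)-T(u)$ and $\langle\bar p,u\rangle\le H(u)$. Since $5H-3T\le\frac52(2H-T)$, inequality (8) bounds the expression in braces by

$$\tfrac{15}2\tau\sqrt{bs}\,\|u\|_A-\tfrac14\|u\|_A^2\le57\,bs\tau^2.$$

Thus $\Gamma(\bar x,\bar p)-B\le\Omega(\bar x)$, which proves $\Omega_A(\bar x)\le\Omega(\bar x)$.

For the lower bound, $\|g\|_\infty\le\tau$ and (1) give

$$\langle g,u\rangle\le\tau H(u)+(1-2\varepsilon)\tau T(u)=(1-\varepsilon)\tau\|u\|_1+\varepsilon\tau\big(H(u)-T(u)\big).$$

Now $H-T=\frac23(2H-T)-\frac13\|u\|_1$. By (8) and $2\varepsilon\le1$,

$$K(u)\ge\langle g,u\rangle+\frac{\varepsilon\tau}3\|u\|_1+\frac1{2\varepsilon}\|u\|_A^2.\tag{11}$$

Let $\|x-\bar x\|_1\le\tau$, and let $p$ attain the minimum defining $\Omega_A(x)$. By the Lipschitz bound,

$$\Phi(x,p)\le\Omega_A(x)\le bs\tau^2+10\tau^2<2B.$$

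So an inner minimizer $v$ of (5) is $k$-sparse, and $\Omega_A(x)\ge\Omega(v)+K(x-v)$. By (2) and (11),

$$\Omega_A(x)\ge\Omega(\bar x)+\langle g,x-\bar x\rangle-\frac\gamma2\|v-\bar x\|_2^2+\frac1{2\varepsilon}\|x-v\|_A^2+\frac{\varepsilon\tau}3\|x-v\|_1.$$

Applying (9) to $v-\bar x$ and $x-\bar x$ yields (10).

The element of $\partial\Omega(\bar x)$ with $\zeta=0$ is $s$-sparse, so it is always an admissible $g$. Taking $x=\bar x$ in (10) gives $\Omega_A(\bar x)\ge\Omega(\bar x)$. ∎

**Proof of Theorem 1.** Let $F=L+\Omega_A$. Part 2 is contained in Lemma 4.

*Part 1.* The objective of (7) is $Q+\frac\varepsilon2\|x\|_A^2$ plus an affine function, so it is convex by Lemma 3. Partial minimization over $p$ shows that $F-\frac\varepsilon2\|\cdot\|_A^2$ is convex. Taking $v=0$ in (6),

$$F(x)\ge L(x)-\tfrac14\|x\|_A^2+5\tau\|x\|_1-B\ge5\tau\|x\|_1-B-\frac{\|y\|_2^2}{2n}.$$

Since $F(0)=\|y\|_2^2/(2n)$, minimizers exist and satisfy

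$$\|x\|_1\le R:=\frac{B+\|y\|_2^2/n}{5\tau}.$$

*Part 3.* Apply Lemma 4 with $g=-\nabla L(\bar x)$, and add the identity $L(x)=L(\bar x)-\langle g,x-\bar x\rangle+\frac12\|x-\bar x\|_A^2$. For $\|x-\bar x\|_1\le\tau$ this gives

$$F(x)-F(\bar x)\ge\frac\varepsilon2\|x-\bar x\|_A^2+\frac{\varepsilon\tau}3\|x-v\|_1,$$

with $v$ being $k$-sparse. If the right side vanishes, then $x-\bar x$ is a $2k$-sparse null vector of $A$, so $x=\bar x$. Thus $\bar x$ is a strict local minimizer of a convex function, and hence its unique global minimizer.

*Part 4.* Convexity of $F-\frac\varepsilon2\|\cdot\|_A^2$ gives $F(\hat x')\ge F(\hat x)+\frac\varepsilon2\|\hat x-\hat x'\|_A^2$. Adding the corresponding inequality for $y'$ yields

$$\varepsilon\|A(\hat x-\hat x')\|_2^2\le\langle y-y',A(\hat x-\hat x')\rangle,$$

and Cauchy–Schwarz gives the claim.

*Part 5.* We use the following result (Grötschel et al., 1988, Section 4.3). A linear function can be optimized to accuracy $\eta$ over a convex body with known inscribed and circumscribed balls, given a weak membership oracle, in oracle time polynomial in the input size and $\log(1/\eta)$. Applied to a truncated epigraph, it minimizes any Lipschitz convex function on such a body from approximate function values.

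Apply this first to the convex problems in (5) and (6), on $\{\|v\|_1\le5R\}$. This evaluates the objective of (7) to any prescribed accuracy when $\|x\|_1\le R$. Then apply it to (7) on $\{\|x\|_1\le R,\ \|p\|_\infty\le1\}$. All radii and Lipschitz constants involved have polynomial bit length. ∎

**Proof of Theorem 2.** Let $P$ be the orthogonal projection onto the span of $A_{S_*}$. The entries of $\nabla L(x_o)=-A^\top(I-P)z/n$ are subgaussian with variance proxy $(1+\delta)\sigma^2/n$. On $S_*$, the entries of $x_o-x_*=(A_{S_*}^\top A_{S_*})^{-1}A_{S_*}^\top z$ have variance proxy $\sigma^2/((1-\delta)n)$. By a union bound, with probability at least $1-4e^{-t}$,

$$\|\nabla L(x_o)\|_\infty\le(1-3\varepsilon)\tau,\qquad\|x_o-x_*\|_\infty\le\beta-b\tau.\tag{12}$$

We work on this event.

*Part 1.* All entries of $x_o$ on $S_*$ have absolute value at least $b\tau$, and $\nabla L(x_o)$ vanishes there. So $x_o$ is stationary for $L+\Omega$, and part 3 of Theorem 1 applies.

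*Part 2.* Let $\tilde x$ minimize $L+\Omega$ over $s$-sparse vectors. It exists by R.I.P. Put $\Delta=\tilde x-x_o$.

By (12), we can choose $g\in\partial\Omega(x_o)$ that cancels $\nabla L(x_o)$ off the support of $x_o$. Then $\|\nabla L(x_o)+g\|_2\le\tau\sqrt{s_w}$. Using (2) and $1-\delta-\gamma\ge2\varepsilon/b$,

$$0\ge(L+\Omega)(\tilde x)-(L+\Omega)(x_o)\ge-\tau\sqrt{s_w}\,\|\Delta\|_2+\frac\varepsilon b\|\Delta\|_2^2.$$

Hence $\|\Delta\|_2\le(b/\varepsilon)\tau\sqrt{s_w}$.

Let $J$ be the set of $j\notin S_*$ with $\tilde x_j\ne0$ or $|\nabla_jL(\tilde x)|>(1-2\varepsilon)\tau$. If $j\notin S_*$ and $\tilde x_j\ne0$, optimality in that coordinate gives

$$|\nabla_jL(\tilde x)|=\rho'(|\tilde x_j|)\ge\tau-|\Delta_j|.$$

Since $\nabla L(\tilde x)=\nabla L(x_o)+G\Delta$, (12) implies $|(G\Delta)_j|+|\Delta_j|\ge\varepsilon\tau$ for all $j\in J$. For any $J'\subseteq J$ with $|J'|\le k$, R.I.P. now gives

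$$\varepsilon\tau\sqrt{|J'|}\le(2+\delta)\|\Delta\|_2,\qquad\text{so}\qquad|J'|\le9b^2s_*/\varepsilon^4<k.$$

The same bound therefore holds for $|J|$, and $s_*+|J|<s$.

The sparsity constraint is thus slack at $\tilde x$. Consequently $\tilde x$ is optimal in each coordinate separately, which makes it stationary. Fewer than $s$ entries of its gradient exceed $(1-2\varepsilon)\tau$ in absolute value. By part 3 of Theorem 1, $\hat x=\tilde x$. ∎

**Proof of Theorem 3.** Let $u=(1,1,0,\dots,0)^\top$, so that $Gu=(1-\delta)u$. For part 1, the function $r\mapsto(L+\Omega)(ru)$ has second derivative $2(1-\delta-\gamma)<0$ on $(0,\tau/\gamma)$.

For part 2, take $y=\beta_0Au$. The fit on $\{1,2\}$ is $\beta_0u$ and has zero gradient. The fit on the empty set is $0$, and $\|\nabla L(0)\|_\infty=(1-\delta)\beta_0$. If $(1-\delta)\beta_0\le\tau_0$, the estimator would have to return both. ∎

## 4 COMPARISON WITH CONVEX BASELINES

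We now compare (7), analytically, with a simpler way of keeping the objective convex. Throughout this section $x$ is an ordinary vector. Consider

$$L(x)+\Lambda\|x\|_1-h(x),\qquad h(x)=\min_v\Big\{\sum_j\varphi(v_j)+\frac c2\|x-v\|_A^2\Big\},\tag{13}$$

where $\Lambda>0$, $0<c\le1$, and $\varphi$ is even, convex and coercive. This objective is convex for every design. The function $h$ is differentiable, and any inner minimizer $v$ satisfies

$$\nabla h(x)=cG(x-v),\qquad\nabla_jh(x)\in\partial\varphi(v_j).$$

GMC with its standard tuning is the case $\varphi=\Lambda|\cdot|$.

**Proposition 1.** *Index the coordinates by $0,\dots,s$. Let $G$ be the identity except that $G_{0j}=G_{j0}=\delta/\sqrt s$ for $j\ge1$, where $1/\sqrt s<\delta<1$. This design is $\delta$-R.I.P. of every order.*

1. *Let $x_*$ be positive on $\{1,\dots,s\}$ and zero at coordinate $0$, and let $z\sim N(0,\sigma^2I)$ with $\sigma>0$. For GMC with any fixed $\Lambda$ and $c$, the probability that $x_o$ has the correct signs and minimizes (13) is at most $1/2$, however strong the signal.*
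2. *For any $\varphi$, if the least squares fit $\bar x$ on all coordinates has signs $(-,+,\dots,+)$ and minimizes (13), then $|\bar x_0|\ge\Lambda\delta\sqrt s$.*

*Proof.* For part 1, suppose $x_o$ has the correct signs and is optimal. Then $\nabla_jh(x_o)=\Lambda$ for $j\ge1$. If $|\nabla_0h(x_o)|<\Lambda$, then $v_0=0$. This forces $c(x_o-v)_j=\Lambda$ for $j\ge1$, and so $\nabla_0h(x_o)=\Lambda\delta\sqrt s>\Lambda$, a contradiction. Hence $|\nabla_0h(x_o)|=\Lambda$.

Optimality in coordinate $0$ requires $|\nabla_0h(x_o)-\nabla_0L(x_o)|\le\Lambda$. This restricts $\nabla_0L(x_o)$ to one side of zero, determined by $x_o$. But $\nabla_0L(x_o)$ is a non-degenerate centered Gaussian independent of $x_o$.

For part 2, optimality gives $cG(\bar x-v)=\Lambda(-1,1,\dots,1)^\top$. Solving this system,

$$v_0=\bar x_0+\frac{\Lambda(1+\delta\sqrt s)}{c(1-\delta^2)}.$$

Since $-\Lambda\in\partial\varphi(v_0)$, we have $v_0\le0$, and the claim follows. ∎

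The same examples arise with $d>n$ by appending a wide R.I.P. design as a separate diagonal block.

Changing $\varphi$ repairs the first failure. This gives an ordinary quadratic program with the oracle property, at the cost of a factor of order $\sqrt s$ in the signal level, as part 2 predicts.

**Proposition 2.** *In (13), take*

$$\Lambda=2\tau,\qquad c=\tfrac12,\qquad\varphi(r)=\tau|r|+\tau(|r|-a)_+,\qquad a=\frac{25\tau\sqrt s}{1-\delta}.$$

*For every design this is a convex quadratic program. Suppose $A$ is $\delta$-R.I.P. of order $2k$ with $k\ge72s/(1-\delta)$, and $s_*\le s$. If $\|\nabla L(x_o)\|_\infty<\tau$ and the entries of $x_o$ on $S_*$ have absolute value at least $2a$, then $x_o$ is its unique minimizer.*

*Proof.* By duality,

$$h(x)=\max_w\Big\{\frac{\langle w,Ax\rangle}{\sqrt n}-\|w\|_2^2-\sum_j\varphi^*\Big(\frac{(A^\top w)_j}{\sqrt n}\Big)\Big\}.$$

The conjugate $\varphi^*$ is piecewise linear on $[-2\tau,2\tau]$ and infinite outside. Hence (13) is a quadratic program in $(x,w)$ with a positive semidefinite quadratic part.

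Let $v=x_o+u$ be an inner minimizer at $x_o$. Comparison with $u=0$ gives

$$\tfrac14\|u\|_A^2\le\tau\big(2H(u)-T(u)\big).$$

By Lemma 1, $\|u\|_A\le12\tau\sqrt{s/(1-\delta)}$, and then $\|u\|_\infty<a$. So $\nabla h(x_o)$ equals $2\tau\,\mathrm{sign}(x_o)$ on $S_*$ and is at most $\tau$ in absolute value elsewhere. Therefore $x_o$ satisfies the optimality conditions, strictly off $S_*$.

The function $L-h$ is a strictly convex function of $Ax$. All minimizers thus share the same fit and the same gradient of $L-h$, so they are supported in $S_*$. Since $A_{S_*}$ is injective, they all equal $x_o$. ∎

Program (7) removes this factor $\sqrt s$.

## 5 CONCLUSION

Under Assumptions 1 and 2, a folded concave least squares objective agrees on all $s$-sparse vectors with a convex objective, which for MCP and SCAD can be minimized in polynomial time. With subgaussian noise, this one convex program is selection consistent and has the oracle property at the signal level $O(\sigma\sqrt{\log d/n})$. Its fitted values are Lipschitz in the measurements everywhere.

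Two questions remain. First, the convexity of (7) relies on R.I.P., whereas Proposition 2 is convex for every design but needs stronger signals. We do not know whether one tractable program can have both advantages. Second, our constants are large and our running time comes from general convex optimization. It would be useful to find an extension that can be minimized, for every response, at the cost of proximal gradient descent.
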